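# On the Exponential Worst-Case Cost of Agent-Chosen Barrier Parameters in Long-Step Primal-Dual Interior-Point Methods

Claude

*Autonomous unpublished manuscript*

Abstract— **A coordinated primal-dual interior-point (PDIP) method can save communication by letting each agent derive its barrier parameter from its own complementarity products. We show that this can destroy polynomial complexity. Our examples are linear programs with $M$ scalar, sign-constrained agents and three coupling constraints. The decentralized predictor-corrector method of Bitlislioğlu and Jones, started on the central path and run without safeguards with a fixed fraction-to-boundary step, needs $(1/\epsilon)^{\Omega(\sqrt M)}$ iterations to reach relative duality gap $\epsilon$, for $e^{-c\sqrt M}\le\epsilon\le 1/2$. At the end of this range the count is $2^{\Omega(M)}$. The same bound holds for primal-dual affine scaling. More generally, consider any feasible PDIP method with a common primal and dual step-size, whose complementarity targets are bounded multiples of the current products and aim at a fixed fractional decrease of the gap. In the worst case, halving the gap takes it $2^{\Omega(\sqrt M)}$ such long steps, and $\Omega(M)$ steps under any step-size rule. The construction also shows that, in the same range of $\epsilon$, the $\mathcal O(M\log(1/\epsilon))$ bounds for globally safeguarded non-uniform perturbations and for classical wide-neighborhood path following are tight.**

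## I. Introduction

We study interior-point methods for the multi-agent problem

$$\begin{aligned}
\min_{x^1,\dots,x^m}\quad & \sum_{i=1}^m f^i(x^i)\\
\text{s. t.}\quad & g^i(x^i)\le 0,\quad C^ix^i=y^i,\quad i=1,\dots,m,\\
& \sum_{i=1}^m D^iy^i=d,
\end{aligned}\tag{1}$$

with convex data and $M$ inequality constraints in total. In a coordinated PDIP method, the agents eliminate their own variables from the Newton system and a central agent solves what remains. Every iteration costs communication, so the iteration count determines whether the method is usable.

Bitlislioğlu and Jones [4] observed that Mehrotra's predictor-corrector scheme [11] doubles the communication per iteration. They proposed a decentralized predictor-corrector (DPC), in which each agent computes a barrier parameter and a corrector from local information. They treat the result as a non-uniform perturbation of the complementarity condition, and prove an $\mathcal O(M\log(1/\epsilon))$ iteration bound under safeguards that tie every agent to the global duality measure. Their experiments drop these safeguards and step almost to the boundary. They leave the best way to impose safeguards as future work.

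This leaves two basic questions. Does polynomial complexity need global safeguards? And can a good choice of admissible perturbations and step-sizes improve the factor $M$ to the $\sqrt M$ of short-step methods?

Both questions have classical special cases. Primal-dual affine scaling, which uses no centering, is polynomial with very short steps [12]. To our knowledge, it was not known whether it remains so with fraction-to-boundary steps from a centered start. For path following in a wide neighborhood, the bound $\mathcal O(M\log(1/\epsilon))$ goes back to [8] (see also [6], [15]), and we know of no matching lower bound.

Existing lower bounds do not decide these questions. Powell [13] used a polygonal approximation of a circle to obtain a linear lower bound for Karmarkar's primal method. Todd and Ye [14] proved an $\Omega(M^{1/3})$ bound for a broad class of primal-dual methods. Deza, Nematollahi and Terlaky [7] obtained nearly $\sqrt M$ for path following by repeating constraints. The exponential bounds of [2], [3] need exponentially large $\log(1/\epsilon)$, so they are compatible with polynomial dependence on $M$ and $\log(1/\epsilon)$. Megiddo and Shub [10] obtain long affine-scaling trajectories by starting near the boundary. Failures of convergence are known for primal affine scaling [9] and for a Mehrotra-type corrector [5]. We borrow the use of a polygonal conic from [13] and the use of repeated constraints from [7].

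We prove the following for feasible iterates, a common primal and dual step-size, and exact arithmetic.

1. From a central point, DPC and primal-dual affine scaling with any fixed fraction-to-boundary rule can need $(1/\epsilon)^{\Omega(\sqrt M)}$ iterations, for $e^{-c\sqrt M}\le\epsilon\le1/2$ (Corollary 2).
2. The failure does not depend on the particular heuristic. Suppose the targets are bounded multiples of the current products and ask for a fixed fractional decrease of the gap. With such steps, halving the gap can take $2^{\Omega(\sqrt M)}$ iterations (Corollary 1).
3. Under the safeguards of [4] with fixed parameters, every choice of perturbations and step-sizes needs $\Omega(M\log(1/\epsilon))$ iterations in the worst case, in the same range of $\epsilon$. So does classical wide-neighborhood path following (Corollary 3).

The examples have only $\mathcal O(M^3)$ bases, and each of their entries has $\mathcal O(M\log M)$ bits. Their local constraint sets are half-lines. For DPC we also give a version with compact local sets, as assumed in [4], but without a bound on the size of its data.

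All three results come from one mechanism. A Newton step that raises a multiplier by the fraction $\alpha$ and lowers its slack by the same fraction multiplies their product by $1-\alpha^2$. A target proportional to the current product restores very little of this loss. We force one constraint to switch between active and inactive $\Omega(\sqrt M)$ times per halving of the gap. With long steps, each switch shrinks its product, and the smaller product makes the next switch take longer.

## II. Preliminaries

### A. Newton steps with non-uniform perturbation

In our examples each agent owns one variable, has a linear cost and has the single constraint $x_j\ge0$. Thus $m=M$, and (1) becomes

$$\min\ f^Tx\quad\text{s. t.}\quad \mathbf Dx=d,\quad x\ge0, \tag{2}$$

where $\mathbf D$ has full row rank. A point is *strictly feasible* if $\mathbf Dx=d$, $\lambda=f-\mathbf D^T\gamma$ and $(x,\lambda)>0$. Its duality gap is $\eta=x^T\lambda$, and $\hat\eta=\eta/M$. It is *central* if all products $x_j\lambda_j$ are equal.

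As in [4], write the complementarity targets as $\beta_j=\xi_jx_j\lambda_j$. The Newton direction solves

$$\mathbf D\Delta x=0,\qquad \Delta\lambda=-\mathbf D^T\Delta\gamma,\qquad \frac{\Delta x_j}{x_j}+\frac{\Delta\lambda_j}{\lambda_j}=\xi_j-1. \tag{3}$$

Since $\Delta x^T\Delta\lambda=0$, a step of size $t$ gives

$$\eta(t)=\eta+t\sum_j(\xi_j-1)x_j\lambda_j. \tag{4}$$

If the step preserves positivity, the inequality between arithmetic and geometric means gives

$$\frac{x_j(t)\lambda_j(t)}{x_j\lambda_j}\le\Big(1+\frac t2(\xi_j-1)\Big)^2\le e^{t(\xi_j-1)}. \tag{5}$$

A *run* is a sequence of strictly feasible points generated by such steps, with sizes $t_k>0$. Perturbations and step-sizes may depend in any way on the data and the history. Let $K$ be the first index with $\eta_K\le\epsilon\eta_0$, and let $K=\infty$ if there is none.

Given $\Xi\ge1$, $0\le\sigma<1$ and $\kappa\ge1$, we consider the following conditions at the iterations $k<K$.

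Assumption 1: $|\xi_j|\le\Xi$ for all $j$.

Assumption 2: $\sum_j\xi_jx_j\lambda_j\le\sigma\eta$.

Assumption 3: $x_j\lambda_j\le\kappa\hat\eta$ for all $j$.

No lower bound on the products is assumed, and Assumption 3 will be verified in each application. We write $A=\Xi+1$. By (4) and Assumption 2,

$$\sum_{i<k}t_i\le\frac{\ln(\eta_0/\eta_k)}{1-\sigma}\qquad(k\le K). \tag{6}$$

The *rate* of a positive variable $v$ is $|\Delta v|/v$. Let $\rho$ be the largest rate among all $x_j$ and $\lambda_j$. For $0<\tau\le1$, a step is *$\tau$-long* if $t\max(1,\rho)\ge\tau$. An example is the fraction-to-boundary rule

$$t=\min(1,\tau t_{\max}),\qquad 0<\tau<1, \tag{7}$$

where $t_{\max}$ is the largest step that preserves $(x,\lambda)\ge0$.

### B. Decentralized predictor-corrector

In DPC [4], agent $i$ computes an affine-scaling direction with the coupling multiplier $\gamma$ held fixed. It evaluates its average product $\hat\eta^{i,\mathrm{aff}}$ after the step to the boundary, capped at one. Its targets are

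$$\beta^i=\sigma^i\hat\eta^i\mathbf 1-v^i,\qquad \sigma^i=(\hat\eta^{i,\mathrm{aff}}/\hat\eta^i)^3,$$

where $\hat\eta^i$ is its current average product. The corrector $v^i$ is the componentwise product of the predicted changes in its slacks and multipliers.

For (2), fixing $\gamma$ fixes $\lambda_j$. The local prediction is then $\Delta\lambda_j=0$ and $\Delta x_j=-x_j$, so $\sigma^j=0$ and $v^j=0$. On these problems DPC coincides with primal-dual affine scaling, which is (3) with $\xi=0$.

## III. Lower Bounds for Coordinated PDIP Methods

Below, $C$ and $\mathcal O(\cdot)$ involve absolute constants only. We first fix a small absolute constant $\delta\le1/24$. We then take $\omega>0$ small in terms of $\delta,\Xi,\sigma$, and finally an integer $N$ that is large in terms of all of these.

### A. A problem with an oscillating agent

Put $q=1-1/N$ and $J=N^2$, and define the *breakpoints* $z_i=q^i$ for $i=0,\dots,J$. For an integer $W\ge1$, consider

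$$\begin{aligned}
\min_{\pi,w,u,u'\ge0}\quad&\sum_{i=0}^Jz_i^2\pi_i+u+u'\\
\text{s. t.}\quad&\sum_i\pi_i=1, &&(a)\\
&\sum_iz_i\pi_i-\sum_{l=1}^Ww_l=0,&&(2\zeta)\\
&\frac1{8N^2}\sum_i(-1)^iz_i^2\pi_i-u+u'=0.&&(\nu)
\end{aligned}\tag{8}$$

The multipliers are named on the right, and $M=N^2+3+W$. The dual slack of $\pi_i$ is

$$r_i=(z_i-\zeta)^2-\frac{(-1)^iz_i^2\nu}{8N^2}-a-\zeta^2. \tag{9}$$

The dual slacks of $w_l$, $u$ and $u'$ are $2\zeta$, $b=1+\nu$ and $b'=1-\nu$. In particular, $|\nu|<1$ at strictly feasible points. Any positive $\pi$ summing to one extends to a positive primal feasible point. Taking $\zeta>0$, $\nu=0$ and $a<-\zeta^2$ gives positive dual slacks. Hence the central path exists.

The variables $w_l$ hold most of the gap. As the gap falls, the price $\zeta$ moves down through the breakpoints, and the weights $\pi$ concentrate near $\zeta$. The alternating signs in the last constraint then switch $u$ on and off.

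Call the agents $\pi_i,u,u'$ *light*, and put $\theta=\eta/N^2$. A strictly feasible point is *regular* if $e^{-N}\le\eta\le1$ and every light product is at most $\omega\theta$. The light products then sum to at most $2\omega\eta$. With $X=\sum_iz_i\pi_i=\sum_lw_l$, it follows that

$$(1-2\omega)\eta\le2\zeta X\le\eta. \tag{10}$$

Let $B$ index the two breakpoints that bracket $\zeta$. If $\zeta$ is a breakpoint or lies outside $[z_J,z_0]$, let $B$ index only the nearest breakpoint. Let $F$ contain all other indices, and put $z=\max_{i\in B}z_i$. For $i\in F$, let $i^*\in B$ be the index for which $z_{i^*}$ lies between $z_i$ and $\zeta$, and define

$$h_i=|z_i-z_{i^*}|,\qquad Z_i=\max(z_i,z_{i^*}).$$

Since $h_i=Z_i(1-q^{|i-i^*|})$, we have

$$\frac{Z_i}N\le h_i\le Z_i,\qquad h_i\ge\frac{Z_i}2\min\Big(1,\frac{|i-i^*|}N\Big),\qquad Z_i\ge qz,\qquad |z_i-z|\le3h_i. \tag{11}$$

Lemma 1: At a regular point the following hold.

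(i) $r_i\ge\frac34h_i^2$ for $i\in F$, and $\sum_{i\in F}\pi_iZ_i^2\le C\omega\eta$.

(ii) $z_J<\zeta<1$, and each of $X/z$, $\zeta/z$ and $\eta/(2\zeta^2)$ equals $1+\mathcal O(\omega+1/N)$. Moreover, $\sum_{i\in F}\pi_i\le C\omega$.

(iii) If $\zeta=z_j$ with $j$ even, then $u\ge\theta/24$ and $b<1$. If $\zeta=z_j$ with $j$ odd, then $b\ge1$.

Proof: (i) Since $r_{i^*}>0$ and $|z_i-\zeta|=h_i+|z_{i^*}-\zeta|$, equations (9) and (11) give

$$r_i>r_i-r_{i^*}\ge h_i^2-\frac{Z_i^2}{4N^2}\ge\frac34h_i^2.$$

Using $\pi_ir_i\le\omega\theta$,

$$\sum_{i\in F}\pi_iZ_i^2\le\frac{16}3\omega\theta\sum_{i\in F}\Big(1+\frac{N^2}{|i-i^*|^2}\Big)\le C\omega\eta.$$

The last step uses $|F|\le N^2$ and the fact that each value of $|i-i^*|$ occurs at most twice.

(ii) By (i) and (11),

$$|X-z|\le\frac zN+3\sum_{i\in F}\pi_iZ_i\le\frac zN+\frac{C\omega\eta}z.$$

If $\zeta\ge1$, then $z=1$ and $X\ge3/4$, which contradicts (10) and $\eta\le1$. So $\zeta<1$, and therefore $\zeta\le z$. Now (10) gives $\eta\le4zX$, and the last display yields $X/z=1+\mathcal O(\omega+1/N)$.

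If $\zeta\le z_J$, then $\eta\le8z_J^2\le8e^{-2N}<e^{-N}$, which is excluded. Thus $qz\le\zeta\le z$. The remaining claims follow from (10) and (i).

(iii) Here $B=\{j\}$ and $\pi_j\ge1-C\omega$. The last constraint of (8) gives

$$8N^2(u-u')=(-1)^jz^2(1+\mathcal O(\omega)),$$

which has absolute value at least $\eta/3$. For even $j$ we get $u\ge\theta/24$, so $b\le24\omega<1$. For odd $j$ we likewise get $b'<1$, so $b=2-b'\ge1$. ∎

At a regular point the primal cost is at least $X^2\ge\eta/3$. The optimal cost is at most $2e^{-2N}$, as the choice $\pi_J=1$ shows. The cost error is therefore at least $\eta/4$, so a large gap here reflects a poor primal solution.

### B. The Newton step

The next lemma shows that all feasible steps are small. It also shows that, while $u$ is being switched, its pair has the largest rate.

Lemma 2: At a regular point, let $\xi$ satisfy Assumptions 1 and 2.

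(i) $\rho\ge(1-\sigma)N/C$. Every step that preserves positivity satisfies

$$t\le\frac C{(1-\sigma)N},\qquad At\le\frac1{10},\qquad t\rho\le2. \tag{12}$$

(ii) If $u\le\delta\theta$ and $b\le\delta$, then $\rho$ is the rate of $u$ or of $b$.

Proof: Choose $j$ with $z_j=z$, so that $z_{j+1}\le\zeta\le z_j$. For any indices $i,i'$,

$$\Delta r_i-\Delta r_{i'}=-2(z_i-z_{i'})\Delta\zeta-\frac{(-1)^iz_i^2-(-1)^{i'}z_{i'}^2}{8N^2}\Delta b.$$

Suppose that a number $R$ satisfies

$$|\Delta r_j|\le R\theta,\qquad|\Delta r_{j+1}|\le R\theta,\qquad|\Delta b|\le R. \tag{13}$$

Recall that $\theta\le Cz^2/N^2$. The identity for the pair $(j,j+1)$ gives $|\Delta\zeta|\le CRz/N$. For the pair $(i,i^*)$, it then gives $|\Delta r_i|\le CRh_iZ_i/N$, by (11). With Lemma 1(i), we conclude that

$$\frac{|\Delta\zeta|}\zeta\le\frac{CR}N,\qquad\frac{|\Delta r_i|}{r_i}\le\frac{CRZ_i}{Nh_i}\le CR\quad(i\in F). \tag{14}$$

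(i) One of $\pi_j,\pi_{j+1}$ is at least $1/3$, so its dual slack is at most $3\omega\theta$. By (9),

$$|r_j-r_{j+1}|\le\frac{5z^2}{4N^2}\le\theta.$$

Both slacks are therefore at most $2\theta$. Since $b<2$, (13) holds with $R=2\rho$.

Next, $\Delta X=\sum_i(z_i-z)\Delta\pi_i$, and (3) gives $|\Delta\pi_i|\le\pi_i(A+|\Delta r_i|/r_i)$. By (11), (14) and Lemma 1,

$$|\Delta X|\le\frac{z\rho}N+C\Big(A+\frac\rho N\Big)\sum_{i\in F}\pi_iZ_i\le Cz\Big(\frac\rho N+\omega A\Big).$$

The agents $w_l$ contribute $2\zeta\Delta X+2X\Delta\zeta$ to the sum in (4). The light agents contribute at most $2\omega A\eta$ in absolute value. Assumption 2 and (10) now give

$$1-\sigma-2\omega A\le\frac{|\Delta X|}X+\frac{|\Delta\zeta|}\zeta\le C\Big(\frac\rho N+\omega A\Big).$$

For small $\omega$ this proves the bound on $\rho$.

By (3), a pair attaining $\rho$ has a member that decreases at rate at least $\rho-A$. Positivity requires $t(\rho-A)<1$, and (12) follows for large $N$.

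(ii) We have $b'\ge1$, so $u'\le\omega\theta$. The first and last constraints of (8) give

$$\pi_j+\pi_{j+1}=1-\mathcal O(\omega),\qquad\pi_j-q^2\pi_{j+1}=\mathcal O(\delta+\omega).$$

Both weights are thus at least $1/3$. Consequently $B=\{j,j+1\}$ and $r_j,r_{j+1}\le3\omega\theta$. So (13) holds with $R=(\delta+3\omega)\rho$.

By (14), the rates of $\zeta$ and of $r_i$, $i\in F$, are $\mathcal O(R)$. The rate of $b'$ is at most $|\Delta b|\le R$. Applied to the direction, the same two constraints give

$$\Delta\pi_j+\Delta\pi_{j+1}=\mathcal O(R),\qquad\Delta\pi_j-q^2\Delta\pi_{j+1}=\mathcal O(R).$$

Here we used $|\Delta u|+|\Delta u'|\le R\theta$ and $\sum_{i\in F}Z_i^2|\Delta\pi_i|\le C\omega\rho\eta$. So the rates of $\pi_j$ and $\pi_{j+1}$ are also $\mathcal O(R)$.

For small $\delta$ and $\omega$, every complementary pair other than $(u,b)$ now has a member of rate at most $\rho/4$. By (3), its other member has rate at most $\rho/4+A$, which is less than $\rho$ by (i). ∎

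### C. Complexity with non-uniform perturbation

Theorem 1: Fix $\Xi,\sigma,\kappa$. There is $c>0$ such that, for every sufficiently large $M$, some problem (8) with $M$ agents has the following property. Let $e^{-c\sqrt M}\le\epsilon\le1/2$, and consider any run with $\eta_0=1$ that satisfies Assumptions 1–3.

(a) Whatever the step-sizes, $K\ge cM\ln(1/\epsilon)$.

(b) If all steps are $\tau$-long and $\tau\ge1/(c\sqrt M)$, then $K\ge(1/\epsilon)^{c\tau\sqrt M}$.

Proof: Take $N=\lfloor\sqrt{\omega M/(2\kappa)}\rfloor$ and $W=M-N^2-3$. Take $c$ small enough that $\epsilon\ge2e^{-N}$. We may assume $K<\infty$. Put

$$\Lambda=\ln(1/\epsilon),\qquad\Gamma=\frac{6A}{1-\sigma},$$

and join consecutive iterates by line segments.

*Step 1: The whole path is regular.* For $k<K$, Assumption 3 bounds every product by $\omega\theta/2$. The iterate is therefore regular, and (12) applies. By (4) and (5), along the next segment the gap keeps at least $9/10$ of its value, and no ratio $x_j\lambda_j/\eta$ grows by more than a factor of two. Thus every point of the path is regular, and $\eta_K\ge\epsilon/2$. By (6),

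$$3A\sum_{k<K}t_k\le\Gamma\Lambda. \tag{15}$$

*Step 2: There are many cycles.* By Lemma 1(ii), we may assume that $\eta/(2\zeta^2)\in[0.9,1.1]$ on the path. As $\epsilon\le1/2$, this gives $\ln(\zeta_0/\zeta_K)\ge\Lambda/4$. Since $\ln(1/q)\le2/N$, the continuous function $\zeta$ reaches at least $N\Lambda/8-1$ consecutive breakpoints in order.

By Lemma 1(iii), $b\ge1$ at the odd breakpoints and $b<1$ at the even ones. On each segment $b$ is affine. From each odd hitting time we can therefore move to an endpoint of its segment while keeping $b\ge1$, and so without passing an even hitting time. This yields iterates

$$k_0<k_1<\dots<k_n,\qquad n\ge N\Lambda/20,$$

with $b\ge1$ at each of them and an even hitting time between any two consecutive ones.

Call the part of the path from $k_i$ to $k_{i+1}$ *cycle $i$*. Put

$$K_i=k_{i+1}-k_i,\qquad E_i=3A\sum_{k_i\le k<k_{i+1}}t_k.$$

A cycle is *good* if $E_i\le1$. By (15), for large $N$ the number of good cycles satisfies

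$$n_g\ge n-\Gamma\Lambda\ge N\Lambda/40.$$

*Step 3: Each step loses complementarity.* Define the *depth*

$$\ell=\ln\frac\theta{ub}.$$

Regularity gives $\ell\ge\ln(1/\omega)$. We choose $\omega$ so that $\ln(1/\omega)\ge2\ln(3e/\delta^2)$, which exceeds $4$.

Let $\chi(s)=s-\ln(1+s)$, and note that $\chi(s)\ge s^2/6$ for $-1<s\le2$. For a step, or an initial part of one, of size $t$, put $\alpha=t\Delta u/u$ and $\alpha'=t\Delta b/b$. By (3), (4) and (12), the depth changes by

$$\chi(\alpha)+\chi(\alpha')-(\alpha+\alpha')+\ln\frac{\eta(t)}\eta\ \ge\ \frac{\mu^2}6-3At, \tag{16}$$

where $\mu=\max(|\alpha|,|\alpha'|)\le2$.

Let $L_i$ be the depth at iterate $k_i$. By (16), every cycle satisfies $L_{i+1}\ge L_i-E_i$.

*Step 4: A deep pair is slow to switch.* Fix a good cycle $i$. By (16), $ub\le\theta e^{1-L_i}$ throughout it. Put $b_*=e^{1-L_i}/\delta$.

At the even hitting time we have $u\ge\theta/24$, so $b\le b_*$. As $b$ is affine on segments, some iterate of the cycle also has $b\le b_*$. Take the last such iterate. A step multiplies $b$ by at most three, so the next iterate has $b\le3b_*<\delta$.

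Let $S$ be the set of steps from that next iterate until $b$ first exceeds $\delta$. This happens within the cycle, because $b\ge1$ at its end. Each step in $S$ starts at a point with $b_*<b\le\delta$, and hence with $u\le\delta\theta$. Since $\ln(1+\alpha')\le\mu$,

$$\sum_{k\in S}\mu_k\ge\ln\frac\delta{3b_*}=L_i-\ln\frac{3e}{\delta^2}\ge\frac{L_i}2. \tag{17}$$

In particular,

$$K_i\ge L_i/4. \tag{18}$$

*Step 5: Proof of (a).* For a good cycle, (16), (17) and the Cauchy–Schwarz inequality give

$$L_{i+1}\ge L_i+\frac{L_i^2}{24K_i}-E_i.$$

By (18), the middle term is at most $L_i/6$. The function $1/s$ is decreasing and 1-Lipschitz on $[1,\infty)$, so

$$\frac1{L_{i+1}}\le\frac1{L_i}-\frac1{28K_i}+E_i.$$

For the other cycles, the same inequality holds without the term $1/(28K_i)$. Summing and using (15) gives $\sum_{i\text{ good}}1/K_i\le28(1+\Gamma\Lambda)$. By Cauchy–Schwarz again,

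$$K\ge\frac{n_g^2}{28(1+\Gamma\Lambda)}\ge\frac{N^2\Lambda}{C\Gamma}.$$

*Step 6: Proof of (b).* At each step in $S$, Lemma 2 gives $\rho\ge1$ and $\mu_k=t_k\rho$. Since the step is $\tau$-long, $\mu_k\ge\tau$. For a good cycle, (16) and (17) therefore yield

$$L_{i+1}\ge\Big(1+\frac\tau{12}\Big)L_i-E_i.$$

The logarithm is increasing and 1-Lipschitz on $[1,\infty)$, so

$$\ln L_{i+1}\ge\ln L_i+\frac\tau{13}-E_i.$$

For the other cycles, $\ln L_{i+1}\ge\ln L_i-E_i$. Sum these inequalities up to the start of the last good cycle, use $L_0\ge4$, and apply (18) to that cycle. For large $N$,

$$K\ge\exp\Big(\frac{(n_g-1)\tau}{13}-\Gamma\Lambda\Big)\ge\exp\Big(\Lambda\Big(\frac{\tau N}{600}-\Gamma\Big)\Big).$$

If $\tau N\ge1200\Gamma$, this is at least $(1/\epsilon)^{\tau N/1200}$. Since $N$ is of order $\sqrt M$, both claims follow for small enough $c$. ∎

### D. Consequences

Throughout this subsection, $M$ is sufficiently large and runs start at the central point with $\eta_0=1$. For halving the gap, Assumption 3 holds automatically.

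Corollary 1: Fix $\Xi$ and $\sigma$. There are $c>0$ and problems (8) on which every run satisfying Assumptions 1 and 2 needs at least $cM$ iterations to halve the gap. If its steps are $\tau$-long with $\tau\ge1/(c\sqrt M)$, it needs at least $2^{c\tau\sqrt M}$ iterations.

Proof: Let $\epsilon=1/2$. For $k<K$, (5) and (6) bound every product by $2^{\Xi/(1-\sigma)}\hat\eta_0$, while $\hat\eta_k>\hat\eta_0/2$. Apply Theorem 1 with $\kappa=2^{1+\Xi/(1-\sigma)}$. ∎

In particular, consider any scheme in which the targets of each agent satisfy

$$-\Xi\eta^i\le\mathbf 1^T\beta^i\le\sigma\eta^i,$$

where $\eta^i$ is the agent's own gap. On (8), this condition implies Assumptions 1 and 2. A safeguard that only compares an agent's products with that agent's average does not help, since it never binds on (8).

For smaller $\epsilon$ we use the following lemma.

Lemma 3: Suppose a run satisfies Assumption 1 and uses targets $\beta=\sigma_k\hat\eta\mathbf 1$ with $0\le\sigma_k\le\sigma$. On the problem that Theorem 1 provides for $\kappa=4$, Assumption 3 holds whenever $\epsilon\ge e^{-c\sqrt M}$, for small enough $c$.

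Proof: Assumption 2 is immediate. Let $Q_k=\max_jx_j\lambda_j/\hat\eta$ at iterate $k$, so that $Q_0=1$. If $k<K$ and $Q_k\le4$, the iterate is regular and (12) applies.

A ratio $x_j\lambda_j/\hat\eta$ below one is at most two after the step, as in Step 1. A ratio of at least one has $\xi_j\le\sigma_k$. With $s=t_k(1-\sigma_k)$, equations (4) and (5) show that it grows by a factor of at most $(1-s/2)^2/(1-s)\le1+t_k^2$. Hence $Q_{k+1}\le\max(2,(1+t_k^2)Q_k)$.

By induction, using (6) and (12), every $k<K$ satisfies

$$Q_k\le2\exp\Big(\sum_{i<k}t_i^2\Big)\le2\exp\Big(\frac{C\ln(1/\epsilon)}{(1-\sigma)^2N}\Big)\le4.\qquad∎$$

Corollary 2: There are an absolute constant $c>0$ and problems (8) on which DPC and primal-dual affine scaling, with the step rule (7), need at least $(1/\epsilon)^{c\tau\sqrt M}$ iterations whenever

$$\frac1{c\sqrt M}\le\tau<1,\qquad e^{-c\sqrt M}\le\epsilon\le\frac12.$$

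For fixed $\tau$ and the smallest such $\epsilon$, this is $2^{\Omega(M)}$. For DPC, the bound persists if each agent also has the constraint $x_j\le U$, provided $U$ is large enough in terms of $M$, $\tau$ and $\epsilon$.

Proof: Both methods have $\xi=0$ by Section II-B. The first claim follows from Lemma 3 and Theorem 1(b) with $\Xi=1$ and $\sigma=0$.

Now add the upper bounds, with multipliers $\lambda'_j$ and products $p_j=(U-x_j)\lambda'_j$. Start at the central point with the same barrier parameter as before. We show by induction on $k\le K$ that, as $U\to\infty$, the iterate $(x,\lambda)$ converges to the iterate without bounds and each $p_j$ converges to $\hat\eta_k$. Here $K$ and $\hat\eta_k$ refer to the run without bounds.

This holds for $k=0$. Indeed, the added barrier terms $-\ln(1-x_j/U)$ are nonnegative and vanish uniformly on bounded sets, and the original barrier function has compact sublevel sets and a unique minimizer.

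For the induction step, omit the index $j$. The local prediction is

$$\Delta x=\frac{\lambda'-\lambda}{\lambda/x+\lambda'/(U-x)},\qquad\Delta\lambda=\Delta\lambda'=-\lambda'\Big(1-\frac{\Delta x}{U-x}\Big).$$

The relative changes of $x,\lambda,U-x,\lambda'$ tend to $-1,0,0,-1$. So the predictor step-size tends to one, and the reduction parameter and both correctors tend to zero. Hence both targets tend to zero.

In the coordinated Newton system, eliminate $\Delta\lambda'=(\beta'-p+\lambda'\Delta x)/(U-x)$, where $\beta'$ is the target of the upper bound. The remaining system converges to the nonsingular system (3) with $\xi=0$. The relative changes of $U-x$ and $\lambda'$ tend to $0$ and $-1$. By (12), the limiting $t_{\max}$ is less than one, so these variables do not affect the limiting step-size. In the limit, each $p_j$ is multiplied by $1-t_k$, as is $\hat\eta$. This completes the induction.

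The relative gaps therefore converge to those of the run without bounds. Finitely many strict inequalities $\eta_k>\epsilon\eta_0$ are preserved for large $U$. ∎

Next we consider methods with global safeguards. Fix $\psi,\phi,\sigma\in(0,1)$. The safeguards of [4] require

$$\psi\hat\eta\le x_j\lambda_j\le\frac{\hat\eta}\psi,\qquad\frac1M\sum_j\beta_j=\sigma_k\hat\eta,\qquad\phi\sigma_k\hat\eta\le\beta_j\le\frac{\sigma_k\hat\eta}\phi, \tag{19}$$

with $0<\sigma_k\le\sigma$. Classical wide-neighborhood path following [8], [15] requires

$$x_j\lambda_j\ge\psi\hat\eta,\qquad\beta=\sigma_k\hat\eta\mathbf 1,\qquad0\le\sigma_k\le\sigma. \tag{20}$$

Corollary 3: For each of (19) and (20), there are $c>0$ and problems (8) on which every run obeying that condition needs at least $cM\ln(1/\epsilon)$ iterations, for $e^{-c\sqrt M}\le\epsilon\le1/2$. This holds for all step-size rules.

Proof: Condition (19) implies Assumptions 1–3 with $\Xi=1/(\phi\psi)$ and $\kappa=1/\psi$. Condition (20) implies Assumption 1 with $\Xi=1/\psi$, and Lemma 3 applies. In both cases, use Theorem 1(a). ∎

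In this range of $\epsilon$, the lower bound matches [4, Theorem 1]. It also matches the classical upper bound [15, Chapter 5], which holds when $\sigma_k$ is bounded away from zero and the longest step in the neighborhood is taken.

Finally, the restriction on $\tau$ in Corollary 2 has the right order. The following is a version of the short-step argument of [12].

Proposition 1: On any problem (2), primal-dual affine scaling with rule (7) and $\tau\le1/(4\sqrt M)$ halves the gap of a central point within $\lceil2\sqrt M/\tau\rceil$ iterations.

Proof: Suppose all products are at least $\hat\eta/2$. Squaring the last equation of (3), weighting by $x_j\lambda_j$ and using $\Delta x^T\Delta\lambda=0$ gives

$$\sum_jx_j\lambda_j\Big[\Big(\frac{\Delta x_j}{x_j}\Big)^2+\Big(\frac{\Delta\lambda_j}{\lambda_j}\Big)^2\Big]=\eta.$$

So $\rho\le2\sqrt M$. Since $1/\rho\le t_{\max}\le2$, we get $\tau/(2\sqrt M)\le t\le1/2$.

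The two relative changes in each pair are at least $-\tau$ and sum to $-t$, so both lie in $[-\tau,\tau]$. Each product is therefore multiplied by at least $1-t-\tau t\rho\ge(1-t)^2$, while the gap is multiplied by $1-t$.

By induction, $x_j\lambda_j/\hat\eta\ge\eta_k/\eta_0$ until the gap has halved. The initial supposition thus remains valid, and the lower bound on $t$ gives the claim. ∎

So halving takes $\mathcal O(M)$ iterations at $\tau=1/(4\sqrt M)$. By Corollary 2, it can take superpolynomially many as soon as $\tau\sqrt M/\ln M\to\infty$.

### E. Conclusion

When agents measure their targets only against their own complementarity products, long steps can make a coordinated PDIP method exponentially slow. This happens even from a central point and with three coupling constraints. The global safeguards of [4] restore polynomial complexity. With fixed parameters, however, no admissible perturbation or step-size rule improves their worst-case factor $M$.

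Theorem 1 also shows what a method with a common step-size must do to achieve $o(M)$ iterations per halving. It must give up Assumption 1 or Assumption 2 with dimension-independent constants. Short-step methods do so by letting $\sigma$ approach one. The wide-neighborhood method of Ai and Zhang [1] does so by giving separate weights to the centering and reducing parts of the direction.

Our bounds do not cover separate primal and dual step-sizes or infeasible iterates. Nor do they cover the centralized Mehrotra scheme, whose relative targets need not be bounded. It remains open whether DPC is exponential when the local sets are compact and all data have polynomial bit-size.
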